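# A globally convergent analog neural network for non-convex constrained least squares under a null space condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Hidden states allow the Lagrange programming neural network (LPNN) to handle the non-differentiable $l_1$ constraint. The non-convex $l_p$ constraint, $p<1$, was left open. This paper constructs a hidden state LPNN for least squares over any closed set, with finitely many non-negative lower semicontinuous constraint functions. If a point satisfies a quantitative Karush–Kuhn–Tucker condition and a null space inequality, then it is the unique global minimizer, and the network output converges to it from every initial state. For set constraints and noiseless data, we find the exact condition on the measurement matrix under which the network succeeds for all sets whose directions from the signal lie in a given cone. For the $l_p$ constraint with $0<p<1$, the network has $n+2$ neurons and needs no projection. Under a restricted eigenvalue condition, sufficiently small noise, and a constraint level in a specified interval, it converges exponentially to the exact global minimizer. It does so even when the problem has exponentially many local minimizers, and even when freezing the multiplier at its optimal value creates exponentially many spurious stable states.

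**Keywords** Analog neural network · LPNN · Non-convex constraint · Global convergence · Compressive sampling

## 1 Introduction

Analog neural networks have been used for optimization since the 1980s [1]. The decision variables are the outputs of a circuit, and the answer is read once the circuit has settled. For real-time use, the circuit should reach the right answer regardless of the state left by its previous input.

The Lagrange programming neural network (LPNN) [2] is a general design for constrained problems with smooth functions. Wang, Lee, Feng and Leung [3] combined it with the hidden states of the local competition algorithm (LCA) [4] to treat the least absolute shrinkage and selection operator (LASSO) problem. Under some conditions, they showed that equilibria are optimal and locally stable. Since the $l_1$-norm only stands in for sparsity, they closed by asking for an extension to non-convex $l_p$ constraints.

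Related LPNN models have been developed for other $l_1$ problems [5], including a globally stable one [6]. For non-convex penalties, the available analog results concern convergence to stationary points or local minimizers [7, 8]. Some assumption is needed for an efficient method to do better, because $l_p$ minimization is NP-hard [9].

Among digital methods, the closest results concern projected gradient descent. Bahmani and Raj [10] treated the $l_p$ ball. Oymak, Recht and Soltanolkotabi [11] treated general non-convex sets; see also [12]. These analyses assume that a projection onto the feasible set is available and that the matrix is nearly an isometry on the relevant directions. With noise, [10, 11] bound the distance to the signal, but do not show that the optimization problem is solved.

This paper proposes a non-convex LPNN, called NC–LPNN, and proves the following.

1. Under a quantitative Karush–Kuhn–Tucker (KKT) condition and a null space inequality, its output converges to the exact global minimizer from every initial state (Theorem 2). The constraints need not be convex, Lipschitz or continuous.
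2. For set constraints and noiseless data, a condition on the null space alone is necessary and sufficient for success on all sets with a given cone of directions (Theorem 3). It is strictly weaker than the non-convex condition of [11].
3. For the $l_p$ constraint, the hypotheses follow from a restricted eigenvalue condition when the noise is small and the constraint level lies in a specified interval (Theorem 4). In this regime, the question of [3] has a positive answer.
4. In the same regime, the problem can have exponentially many local minimizers, and the network with a frozen multiplier can have exponentially many spurious stable states (Theorem 6).

The main idea is an activation function for which one Lyapunov function is jointly convex in the hidden states and the multipliers. The motion of the multipliers then supplies the decrease that the variable neurons cannot.

Section 2 gives the background and the activation function. Section 3 defines the network, and Section 4 analyzes it. Section 5 treats the $l_p$ constraint. Section 6 contains concluding remarks.

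## 2 Background on analog optimization

### 2.1 LPNN

To minimize a smooth function $f$ subject to smooth constraints $c(x)=0$, the LPNN uses the Lagrangian $\mathcal L=f+\lambda^Tc$ and the dynamics

$$\dot x=-\nabla_x\mathcal L,\qquad \dot\lambda=c(x). \tag{1}$$

Variable neurons hold $x$, and Lagrange neurons hold $\lambda$. For non-convex problems, a penalty on the constraint violation is usually added to $\mathcal L$ to obtain local stability.

### 2.2 Compressive sampling

A signal $y\in\mathbb R^n$ is observed through an $m\times n$ matrix:

$$r=\Phi y+\xi, \tag{2}$$

where $\xi$ is noise. We study the problem

$$\min_x\|r-\Phi x\|^2,\quad\text{s.t. } x\in C,\quad g_j(x)\le\eta_j\quad(1\le j\le J). \tag{3}$$

Here $\|\cdot\|$ is the Euclidean norm, $C$ is nonempty and closed, and each $g_j:C\to[0,\infty)$ is lower semicontinuous. We write $g$ and $\eta$ for the corresponding vectors. The case $J=0$ is a pure set constraint. The LASSO has $C=\mathbb R^n$, $J=1$ and $g(x)=\|x\|_1$.

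### 2.3 LCA and mixtures

The LCA has a hidden state $u$, an output $x$ and the dynamics

$$\dot u=\gamma\Phi^T(r-\Phi x)-(u-x), \tag{4}$$

where $\gamma>0$ is a gain. For a convex penalty, $x$ is the proximal point of $u$. For a non-convex penalty, proximal points can jump. We remove the jumps by allowing the output to be an average.

**Definition 1** A *mixture* is a random vector $X$ in $C$ for which $\mathbb E\|X\|^2$ and all $\mathbb Eg_j(X)$ are finite. Its *outputs* are $x=\mathbb EX$ and $e=\mathbb Eg(X)-\eta$.

For $u\in\mathbb R^n$ and $\lambda\in(0,\infty)^J$, let $M(u,\lambda)$ be the infimum over mixtures of

$$Q(X)=\|u-x\|^2+\tfrac12\mathbb E\|X-x\|^2+\lambda^Te. \tag{5}$$

Equivalently,

$$Q(X)=\|u\|^2-2u^Tx+\tfrac12\|x\|^2+\tfrac12\mathbb E\|X\|^2+\lambda^Te. \tag{6}$$

The activation function returns the outputs of a minimizer. Mixtures serve only to define this function; the network is deterministic.

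For fixed $\lambda$, $M$ is a Lasry–Lions envelope [13], built on the proximal hull [14]. That hull has been used for sparse recovery with a fixed penalty under the name quadratic envelope [15].

**Lemma 1** *The infimum in (5) is attained. All minimizers have the same mean $x=T_\lambda(u)$, and every mixture $X'$ with mean $x'$ satisfies*

$$Q(X')\ge M(u,\lambda)+\tfrac12\|x'-x\|^2. \tag{7}$$

*The map $T_\lambda(u)$ is continuous, and is 2-Lipschitz in $u$. The function $F=\|u\|^2-M$ is finite and convex in $(u,\lambda)$. Its subgradients are exactly the vectors $(2x,-e)$ obtained from minimizers.*

*Proof* By (6), $F$ is a supremum of affine functions with slopes $(2x,-e)$. It is finite because $Q\ge-\lambda^T\eta$. Hence it is convex and continuous, and each minimizer gives a subgradient.

Let $(u_i,\lambda_i)\to(u,\lambda)$, and let $X_i$ be within $1/i$ of optimal at $(u_i,\lambda_i)$. By (5), $\mathbb E\|X_i\|^2$ and $\mathbb Eg(X_i)$ are bounded. Along a subsequence, these moments converge, $X_i$ converges in law to a mixture $X$, and the means converge. By lower semicontinuity, the moments of $X$ do not exceed their limits. A strict inequality would give $Q(X)<M(u,\lambda)$. Thus $X$ is a minimizer and its outputs are the limiting outputs. This proves attainment, and shows that the output map is locally bounded with closed graph.

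Mixing the laws of $X$ and $X'$ with weights $1-t$ and $t$ gives the cost

$$(1-t)Q(X)+tQ(X')-\tfrac12t(1-t)\|x-x'\|^2 .$$

Taking $X$ optimal and $t\to0$ proves (7), and hence uniqueness of the mean. The formula also shows that the set of optimal outputs is convex. Since $\partial F$ is the convex hull of the limiting gradients, every subgradient comes from a minimizer.

The closed graph gives continuity of $T$. Adding (7) at two inputs $u,u'$ gives $\|x-x'\|^2\le2(u-u')^T(x-x')$, which is the Lipschitz bound. □

## 3 NC–LPNN

Fix a gain $\gamma>0$ and a continuous non-decreasing function $\varphi$ that vanishes on $(-\infty,0]$. It acts on vectors componentwise.

### 3.1 Properties of the non-convex problem

For the LASSO, the KKT conditions imply optimality. For (3), we use two conditions.

**Definition 2** Let $0\le\alpha<1$. A feasible point $x^\star$ is an *$\alpha$-KKT point* with multiplier $\lambda^\star\ge0$ if, for all $v\in C$,

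$$2\gamma(r-\Phi x^\star)^T\Phi(v-x^\star)\le\lambda^{\star T}(g(v)-\eta)+\frac\alpha2\|v-x^\star\|^2. \tag{8}$$

For a convex problem, the case $\alpha=0$ is the usual KKT condition with the objective scaled by $\gamma$. If $r=\Phi y$ and $y$ is feasible, then $y$ is a 0-KKT point with $\lambda^\star=0$.

For a mixture $X$, write

$$h=\mathbb EX-x^\star,\qquad s^2=\mathbb E\|X-x^\star\|^2. \tag{9}$$

**Definition 3** Let $0<\rho\le1$. The *null space inequality* $\mathrm N(\alpha,\rho)$ holds at $x^\star$ if every mixture satisfies

$$(2+\rho)\|h\|^2\le(1-\alpha)s^2+2\gamma\|\Phi h\|^2+2e^T\varphi(e). \tag{10}$$

Thus an error $h$ must be accompanied by a large variance, a measurement mismatch or a constraint violation. Sections 4 and 5 derive (10) from conditions on $\Phi$.

**Theorem 1** *An $\alpha$-KKT point at which $\mathrm N(\alpha,\rho)$ holds is the unique global minimizer of (3).*

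*Proof* Let $v=x^\star+h$ be feasible. Applying (10) to the constant mixture $v$ gives $2\gamma\|\Phi h\|^2\ge(1+\alpha+\rho)\|h\|^2$. Together with (8), this yields

$$\gamma\|r-\Phi v\|^2-\gamma\|r-\Phi x^\star\|^2\ge\gamma\|\Phi h\|^2-\frac\alpha2\|h\|^2\ge\frac{1+\rho}2\|h\|^2 .$$

□

### 3.2 Dynamics of NC–LPNN

There are $n$ variable neurons, and two Lagrange neurons $\mu_j,\nu_j$ for each constraint. With any $\kappa>0$, the dynamics are

$$\dot u=\gamma\Phi^T(r-\Phi x)-(u-x), \tag{11a}$$

$$\dot\mu_j=\kappa\mu_je_j, \tag{11b}$$

$$\dot\nu_j=-\nu_j+\varphi(e_j). \tag{11c}$$

Here $\lambda=\mu+\nu$, and $(x,e)$ are the outputs of a minimizer of (5). An *initial state* has arbitrary $u(0)$, with $\mu(0)\ge0$ and $\nu(0)>0$.

Equation (11b) is the continuous form of the exponential multiplier method [16]. Equation (11c) plays the role of the augmented term. If $\mu(0)=0$, then $\mu$ remains zero. We call this the *leaky mode*. Unless that mode is specified, all components of $\mu(0)$ are positive.

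A *trajectory* is a locally Lipschitz solution of (11) for almost every $t$. For $J=0$, and for the $l_p$ constraint, the vector field is single-valued and locally Lipschitz. In general $e$ may be set-valued, so existence needs an argument.

**Lemma 2** *From every initial state, there is a trajectory on some interval $[0,t_0]$ with $t_0>0$.*

*Proof* Mollify $F$, and solve (11) with $(2x_\epsilon,-e_\epsilon)=\nabla F_\epsilon$. The gradients are uniformly bounded near the initial state, so solutions exist on a common interval.

Along a subsequence, the states and $x_\epsilon$ converge uniformly, while $e_\epsilon$ and $\varphi(e_\epsilon)$ have weak limits $e$ and $\bar\varphi$ in $L^2$. The subgradient inequality passes to the limit, so $(2x,-e)\in\partial F$ almost everywhere. The limit solves (11) with $\bar\varphi$ in place of $\varphi(e)$.

Integrating the chain rule for $F_\epsilon$ and for $F$ gives $\int e_\epsilon^T\dot\lambda_\epsilon\to\int e^T\dot\lambda$. Put $\Psi_t(e)=\varphi(e)+\kappa\mu(t)e$, with componentwise products. Then $\Psi_t(e_\epsilon)$ has weak limit $\bar\varphi+\kappa\mu e$, and

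$$\int e_\epsilon^T\Psi_t(e_\epsilon)\,dt\to\int e^T(\bar\varphi+\kappa\mu e)\,dt .$$

Since $\Psi_t$ is monotone, $\int(e-v)^T(\bar\varphi+\kappa\mu e-\Psi_t(v))\,dt\ge0$ for every bounded function $v$. Following Minty, take $v=e-\delta w$ with $w$ bounded and let $\delta\downarrow0$. This gives $\bar\varphi=\varphi(e)$. □

## 4 Properties of NC–LPNN

We first show that the network finds the global minimizer. We then determine whether its matrix condition can be weakened.

For a feasible reference point $x^\star$, define

$$V(u,\lambda)=\|u-x^\star\|^2-M(u,\lambda). \tag{12}$$

Applying (7) to the constant mixture $x^\star$, and using $M\ge-\lambda^T\eta$, gives

$$\tfrac12\|x-x^\star\|^2\le V\le\|u-x^\star\|^2+\lambda^T\eta. \tag{13}$$

For $\mu>0$, also define

$$W=V+\frac1\kappa\sum_j\Big(\mu_j-\lambda_j^\star-\lambda_j^\star\log\frac{\mu_j}{\lambda_j^\star}\Big),$$

where a summand equals $\mu_j$ if $\lambda_j^\star=0$. Every summand is non-negative.

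**Theorem 2** *In both cases below, every trajectory extends to all $t\ge0$.*

*(a) Let $x^\star$ be an $\alpha$-KKT point at which $\mathrm N(\alpha,\rho)$ holds. From every initial state with $\mu(0)>0$, the output converges to the global minimizer $x^\star$, and*

$$\int_0^\infty\|x(t)-x^\star\|^2\,dt\le\frac{2W(0)}\rho. \tag{14}$$

*(b) Let $r=\Phi y+\xi$, where $y$ is feasible and $\mathrm N(0,\rho)$ holds at $y$. In the leaky mode, with $y$ as the reference point,*

$$\|x(t)-y\|^2\le2V(0)\exp(-\rho t)+\frac{2\gamma}\rho\|\xi\|^2. \tag{15}$$

*Proof* We treat both cases together. Write $r=r^\star+\xi'$, where $x^\star$ is an $\alpha$-KKT point for the data $r^\star$. In (a), $\xi'=0$. In (b), $x^\star=y$, $\xi'=\xi$, $\lambda^\star=0$ and $\alpha=0$.

**The differential inequality**

Let $X$ be a minimizer giving the current outputs, and put $z=u-x$. Its variance is $s^2-\|h\|^2$, so

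$$V=2z^Th+\tfrac32\|h\|^2-\tfrac12s^2-\lambda^Te. \tag{16}$$

By Lemma 1, $V$ is convex with subgradient $(2h,-e)$. Hence, almost everywhere,

$$\dot V=2h^T\dot u-e^T\dot\lambda .$$

Put $z^\star=\gamma\Phi^T(r^\star-\Phi x^\star)$. Then $\dot u=z^\star+\gamma\Phi^T(\xi'-\Phi h)-z$. Averaging (8) over $X$ gives

$$2h^Tz^\star\le\lambda^{\star T}e+\frac\alpha2s^2.$$

Also, $2(\Phi h)^T(\xi'-\Phi h)\le\|\xi'\|^2-\|\Phi h\|^2$. When (16) is added to $\dot V$, the terms containing $z$ cancel:

$$\dot V+V\le\tfrac32\|h\|^2-\frac{1-\alpha}2s^2-\gamma\|\Phi h\|^2-e^T(\lambda+\dot\lambda-\lambda^\star)+\gamma\|\xi'\|^2 .$$

A similar cancellation occurs for best response dynamics in zero-sum games [17].

By (11b) and (11c), $\lambda_j+\dot\lambda_j=\mu_j+\kappa\mu_je_j+\varphi(e_j)$. By (10) and (13),

$$\tfrac32\|h\|^2-\frac{1-\alpha}2s^2-\gamma\|\Phi h\|^2-e^T\varphi(e)\le\frac{1-\rho}2\|h\|^2\le(1-\rho)V.$$

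Therefore

$$\dot V+(\mu-\lambda^\star)^Te+\kappa\sum_j\mu_je_j^2\le-\rho V+\gamma\|\xi'\|^2. \tag{17}$$

In (b), $\mu=0$, and integration proves (15). In (a), $\dot W=\dot V+(\mu-\lambda^\star)^Te\le-\rho V$, which proves (14). So far, these statements hold on the interval of existence.

**Existence for all time**

In both cases, $V$ and $\mu$ are bounded. Thus $x$ is bounded, and so is $u$ by (11a). Moreover, $\lambda_j(t)\ge\nu_j(0)\exp(-t)$.

From $\lambda^Te\le M\le\|u-x^\star\|^2$ and $e_i\ge-\eta_i$, we obtain

$$e_j\le\frac{\|u-x^\star\|^2+\lambda^T\eta}{\lambda_j}.$$

On a finite time interval, this bounds $e_j$ whenever $\lambda_j$ is the largest multiplier. Hence $\max_j\lambda_j$ stays bounded, and the same inequality then bounds every $e_j$. All velocities are bounded, and $\nu$ stays away from zero. Lemma 2 therefore extends the trajectory past any finite endpoint.

**Convergence in (a)**

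Since $W$ is bounded, $\mu_j$ stays away from zero whenever $\lambda_j^\star>0$. Completing the square in (17) gives

$$\dot V\le\sum_j\frac{(\mu_j-\lambda_j^\star)^2}{4\kappa\mu_j}\le c$$

for some $c>0$. If $V(t)\ge\epsilon$ at a large time $t$, then $V\ge\epsilon/2$ on $[t-\epsilon/(2c),t]$. Since $V$ is integrable, this cannot occur at arbitrarily large times. Thus $V\to0$, and (13) gives $x\to x^\star$. □

Now let $J=0$. Let $D$ be a closed cone, not necessarily convex, and let $B$ be the closed unit ball. Define

$$R(\Phi,D)=\max\{\|v\|:\ v\in\operatorname{conv}(D\cap B),\ \Phi v=0\}. \tag{18}$$

This number depends on $\Phi$ only through its null space.

**Theorem 3** *Let $J=0$ and $r=\Phi y$. For every matrix $\Phi$ and closed cone $D$, the following are equivalent.*

1. *$R(\Phi,D)<1/\sqrt2$.*
2. *There are $\gamma,\rho>0$ such that, whenever $C$ is closed and $y\in C\subset y+D$, every trajectory satisfies $\|x(t)-y\|^2\le2\|u(0)-y\|^2\exp(-\rho t)$.*
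3. *For every such pair $(C,y)$, there is a gain $\gamma>0$ for which the output converges to $y$ from every initial state.*

*Proof* Assume 1, and choose $\rho\in(0,1]$ with $(2+\rho)R^2<1$. The compact set

$$E_\rho=\{v/\|v\|:\ v\in\operatorname{conv}(D\cap B),\ (2+\rho)\|v\|^2\ge1\}$$

misses the null space. For sufficiently large $\gamma$,

$$\gamma\|\Phi v\|^2\ge1\quad\text{for all }v\in E_\rho. \tag{19}$$

For a mixture with $s>0$, we have $X-y\in D$ and $\mathbb E\|X-y\|\le s$. Hence $h/s\in\operatorname{conv}(D\cap B)$. Either $(2+\rho)\|h\|^2\le s^2$, or (19) gives $s^2+2\gamma\|\Phi h\|^2\ge3\|h\|^2$. Thus $\mathrm N(0,\rho)$ holds. Statement 2 follows from (13) and (15), and it implies 3.

Suppose now that $R^2\ge1/2$. Take $y=0$, and let $C$ consist of $0$ and the unit vectors of $D$. Fix any $\gamma>0$. Let $v$ maximize $\|v\|^2-2\gamma\|\Phi v\|^2$ over $\operatorname{conv}C=\operatorname{conv}(D\cap B)$, and put $a=v-2\gamma\Phi^T\Phi v$. Then

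$$a^Tv\ge R^2\ge\tfrac12,\qquad a^Td\le a^Tv\quad(d\in C).$$

Write $v$ as the mean of a finitely supported mixture $X$. Each of its atoms $d$ has $a^Td=a^Tv>0$, so it is a unit vector. It therefore minimizes $\frac12\|d\|^2-a^Td$ over $C$.

Set $u=(a+v)/2$. By (6), every mixture $X'$ satisfies

$$Q(X')-Q(X)=\tfrac12\|x'-v\|^2+\mathbb E\big[\tfrac12\|X'\|^2-a^TX'\big]-\mathbb E\big[\tfrac12\|X\|^2-a^TX\big]\ge0 .$$

The output at $u$ is thus $v\ne0$. Since $u-v=-\gamma\Phi^T\Phi v$, this state is an equilibrium. Statement 3 fails. □

For a convex cone, $R$ is either 0 or 1. Theorem 3 then reduces to the classical condition $D\cap\ker\Phi=\{0\}$ [18].

For non-convex sets, the contraction guarantee of [11, Theorem 1.2] requires a step size $t$ with

$$\sup_{d,d'\in D\cap B}d^T(I-t\Phi^T\Phi)d'<\tfrac12 .$$

By bilinearity, this supremum is at least $R^2$, so that condition implies ours. The converse fails, because multiplying $\Phi$ on the left by an invertible matrix preserves $R$ but can destroy near-isometry.

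As only a lower bound on $\Phi$ is needed, heavy-tailed measurements are allowed. We use Mendelson's small ball inequality in the form of [19, Proposition 5.1]. Let the rows $a_i$ of $\Phi$ be independent and identically distributed, with

$$\Pr(|a_i^Tv|\ge2\delta)\ge\beta\quad\text{for all unit vectors }v, \tag{20}$$

where $\delta,\beta>0$. For independent random signs $\epsilon_i$, put $w_m(E)=\mathbb E\sup_{v\in E}m^{-1/2}\sum_i\epsilon_ia_i^Tv$. Then, for a set $E$ of unit vectors and $t>0$,

$$\inf_{v\in E}\|\Phi v\|\ge\delta\beta\sqrt m-2w_m(E)-\delta t \tag{21}$$

with probability at least $1-\exp(-t^2/2)$.

**Corollary 1** *Let $J=0$ and $y\in C\subset y+D$. Suppose that (20) holds and $m\ge192\,w_m(D\cap B)^2/(\delta\beta)^2$. With probability at least $1-\exp(-\beta^2m/32)$, the bound (15) holds with $\rho=1$ for all noise vectors, all initial states and all $\gamma\ge4/(\delta^2\beta^2m)$.*

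*Proof* Taking a convex hull does not change $w_m$, so $w_m(E_1)\le\sqrt3\,w_m(D\cap B)$. With $t=\beta\sqrt m/4$, the right side of (21) is at least $\delta\beta\sqrt m/2$. Hence (19) holds with $\rho=1$. It implies $\mathrm N(0,1)$ as in the preceding proof. □

Up to a constant factor, this is the number of measurements for which (21) guarantees that $y$ is identifiable at all.

## 5 The $l_p$–LPNN

Fix $0<p<1$. We now treat the problem proposed in [3]:

$$\min_x\|r-\Phi x\|^2,\quad\text{s.t. } g(x)=\|x\|_p^p\le\eta. \tag{22}$$

### 5.1 Activation function

The cost (6) separates over coordinates. For a given mean $x_i$, we must minimize $\mathbb E\psi_\lambda(X_i)$, where $\psi_\lambda(v)=v^2/2+\lambda|v|^p$. Put

$$\theta=(2(1-p)\lambda)^{1/(2-p)},\qquad \ell=\theta/2+\lambda\theta^{p-1}.$$

The ratio $\psi_\lambda(v)/|v|$ has its minimum $\ell$ exactly at $|v|=\theta$, and $\psi_\lambda$ is strictly convex on $[\theta,\infty)$. Its convex hull is therefore $\ell|v|$ on $[-\theta,\theta]$ and $\psi_\lambda$ elsewhere. The optimal $X_i$ takes values in $\{0,\theta\operatorname{sign}(x_i)\}$ if $|x_i|<\theta$, and is constant otherwise. Consequently, $x_i$ has the sign of $u_i$, and

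$$|x_i|=\begin{cases}0,&2|u_i|\le\ell,\\ 2|u_i|-\ell,&\ell\le2|u_i|\le\ell+\theta,\\ \text{the root }v\ge\theta\text{ of }2v+p\lambda v^{p-1}=2|u_i|,&2|u_i|\ge\ell+\theta.\end{cases} \tag{23}$$

The constraint output and our choice of $\varphi$ are

$$e=\sum_i\min\{\theta^{p-1}|x_i|,|x_i|^p\}-\eta,\qquad \varphi(e)=2\Big(\frac{\max\{e,0\}}q\Big)^{2/p-1}, \tag{24}$$

where $q>0$ is a sparsity parameter. Equations (11), (23) and (24) define the $l_p$–LPNN. It is a locally Lipschitz system with $n+2$ states.

### 5.2 Convergence to the global minimizer

Let $S$ be a set of $k\ge1$ indices. We assume the restricted eigenvalue condition

$$\|\Phi h\|\ge\sigma\|h\|\quad\text{whenever}\quad\|h_{S^c}\|_1\le4\sqrt q\,\|h\|, \tag{25}$$

with $\sigma>0$, and we take $\gamma\ge2/\sigma^2$. For $q=k$, this is a standard type of assumption for the LASSO. By (21) and the usual width bound, Gaussian and $\pm1$ matrices scaled by $m^{-1/2}$ satisfy it with high probability, for all $S$ and an absolute constant $\sigma$, once $m$ exceeds a constant multiple of $k\log(2n/k)$.

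**Lemma 3** *Assume (25) and $\gamma\ge2/\sigma^2$. Let $x^\star$ be supported in $S$, with $g(x^\star)=\eta$ and*

$$g(x^\star)-g(x^\star+v)\le q^{1-p/2}\|v\|^p\quad\text{for all }v\text{ supported in }S. \tag{26}$$

*Then $\mathrm N(1/4,1)$ holds at $x^\star$. Condition (26) is automatic for $q=k$.*

*Proof* If $s\ge2\|h\|$, the first term on the right of (10) is at least $3\|h\|^2$. If $e\ge q^{1-p/2}\|h\|^p$, the last term is at least $4\|h\|^2$.

In the remaining case, (26) and Jensen's inequality give

$$\mathbb E\|X_{S^c}\|_p^p=e+g(x^\star)-\mathbb E\|X_S\|_p^p\le2q^{1-p/2}s^p .$$

By Hölder's inequality,

$$\|h_{S^c}\|_1\le\big(\mathbb E\|X_{S^c}\|_p^p\big)^{\frac1{2-p}}\big(\mathbb E\|X_{S^c}\|^2\big)^{\frac{1-p}{2-p}}\le2\sqrt q\,s\le4\sqrt q\,\|h\|.$$

Then (25) gives $2\gamma\|\Phi h\|^2\ge4\|h\|^2$. The last assertion follows from $g(x^\star)-g(x^\star+v)\le\|v\|_p^p\le k^{1-p/2}\|v\|^p$. □

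Let $A=\Phi_S^T\Phi_S$. By (25), $\gamma A\succeq2I$. Let $\hat x$ be the least squares fit supported in $S$, and put

$$b=\min_{i\in S}|\hat x_i|,\qquad\zeta=\|\Phi^T(r-\Phi\hat x)\|_\infty,$$

$$L=\max\{1,\ \|A^{-1}\|_\infty/\gamma,\ \|\Phi_{S^c}^T\Phi_SA^{-1}\|_\infty\},$$

where the matrix norm is the maximum absolute row sum. The network is not given $S$ or any of these quantities. Define

$$\tau_0=32\gamma\zeta,\qquad\tau_1=\frac b2(2L)^{-1/(1-p)}. \tag{27}$$

If $y$ in (2) has support $S$, then $\tau_0<\tau_1$ for all sufficiently small noise.

**Theorem 4** *Assume (25) with $q=k$, $\gamma\ge2/\sigma^2$ and $\tau_0<\tau_1$. There is a continuous curve $x_\tau$, $0\le\tau\le\tau_1$, of vectors with support $S$. It starts at $\hat x$, and $g(x_\tau)$ is strictly decreasing. For every $\tau\in(\tau_0,\tau_1]$ and $\eta=g(x_\tau)$:*

*(a) $x_\tau$ is the unique global minimizer of (22).*

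*(b) From every initial state with $\mu(0)>0$, the $l_p$–LPNN satisfies $x(t)\to x_\tau$ and $\lambda(t)\to\tau^{2-p}/8$ exponentially. The prefactor may depend on the initial state.*

*Proof* We construct a candidate on $S$ and then check the other coordinates, as in the primal–dual witness method [20]. Gradients of $g$ are taken on $S$.

**Construction of the curve**

Put $\lambda^\star=\tau^{2-p}/8$. On the box $\|x-\hat x\|_\infty\le b/2$ in $\mathbb R^S$, all entries have magnitude at least $b/2\ge\tau$. By (27),

$$\lambda^\star\|\nabla g\|_\infty\le\frac\tau{16L},\qquad\lambda^\star\|\nabla^2g\|_\infty\le\frac1{16L}. \tag{28}$$

The map $x\mapsto\hat x-(\lambda^\star/2\gamma)A^{-1}\nabla g(x)$ therefore takes values within $\tau/32$ of $\hat x$ and has Lipschitz constant at most $1/32$. Its fixed point $x_\tau$ satisfies

$$2\gamma\Phi_S^T(r-\Phi x_\tau)=\lambda^\star\nabla g(x_\tau). \tag{29}$$

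The matrix $2\gamma A+\lambda^\star\nabla^2g$ is positive definite. Implicit differentiation gives

$$\frac{d\,g(x_\tau)}{d\lambda^\star}=-\nabla g^T(2\gamma A+\lambda^\star\nabla^2g)^{-1}\nabla g<0 .$$

**The KKT condition**

Fix $\tau>\tau_0$, and write $x^\star=x_\tau$ and $z^\star=\gamma\Phi^T(r-\Phi x^\star)$. Since $g(x^\star)=\eta$, condition (8) with $\alpha=1/4$ follows by summing the inequalities

$$\psi_{4\lambda^\star}(v)\ge\psi_{4\lambda^\star}(x_i^\star)+(x_i^\star+8z_i^\star)(v-x_i^\star),\qquad v\in\mathbb R. \tag{30}$$

For $i\in S$, the right side is the tangent at $x_i^\star$, by (29). We have $|x_i^\star|\ge\tau\ge\theta(4\lambda^\star)$, so $\psi_{4\lambda^\star}$ agrees there with its convex hull. This proves (30).

For $i\notin S$, (28) gives

$$|z_i^\star|\le\gamma\zeta+\frac{L\lambda^\star}2\|\nabla g\|_\infty\le\frac\tau{16}.$$

Also, $\psi_{4\lambda^\star}(v)=(v^2+\tau^{2-p}|v|^p)/2\ge\tau|v|/2$. Hence (30) holds again.

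Lemma 3 and Theorems 1 and 2 now prove (a) and $x(t)\to x^\star$.

**The exponential rate**

Equation (11a) gives $u\to u^\star=x^\star+z^\star$. We have $|x_i^\star|>\theta(\lambda^\star)$ on $S$, and $2|u_i^\star|\le\tau/8<\ell(\lambda^\star)$ outside $S$. Thus $(u^\star,\mu,\nu)=(u^\star,\lambda^\star,0)$ is an equilibrium, and the vector field is $C^1$ near it.

For $x_i\ne0$, (23) expresses $|u_i|$ as a continuous function of $(|x_i|,\lambda)$ that is strictly increasing in $\lambda$. Hence $\lambda\to\lambda^\star$. It follows that $e\to0$, $\nu\to0$ and $\mu\to\lambda^\star$.

It remains to check the Jacobian. Since $\varphi'(0)=0$, the state $\nu$ and the inactive neurons contribute the eigenvalue $-1$. Put $a=\nabla g(x^\star)$ and $G=(\lambda^\star/2)\nabla^2g(x^\star)$. In the coordinates $(x_S,\mu)$, an eigenvector $(v,w)$ of the remaining block, with eigenvalue $\omega$, satisfies

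$$\omega(I+G)v+\frac{\omega+1}2aw+(\gamma A+G)v=0,\qquad\omega w=\kappa\lambda^\star a^Tv .$$

If $v=0$, these equations force $w=0$. Hence $v\ne0$. Multiply the first equation by the conjugate transpose $v^H$ and take real parts:

$$(\operatorname{Re}\omega)\,v^H(I+G)v+\frac{|\omega|^2+\operatorname{Re}\omega}{2\kappa\lambda^\star}|w|^2+v^H(\gamma A+G)v=0 .$$

Both $I+G$ and $\gamma A+G$ are positive definite by (28). Thus $\operatorname{Re}\omega<0$, and convergence is exponential. □

If accuracy at the noise level is enough, no lower bound on the signal entries is needed, and the rate is explicit.

**Theorem 5** *Let $y$ be supported in $S$, and let $\eta=\|y\|_p^p$. Assume (25), $\gamma\ge2/\sigma^2$ and (26) at $y$. For every noise vector and every initial state in the leaky mode,*

$$\|x(t)-y\|^2\le2\big(\|u(0)-y\|^2+\nu(0)\eta\big)\exp(-t)+2\gamma\|\xi\|^2 .$$

*Proof* Lemma 3 gives $\mathrm N(1/4,1)$, and hence $\mathrm N(0,1)$. Apply (13) and (15). □

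The decay rate is independent of $n$, $k$ and $p$.

### 5.3 The role of the Lagrange neurons

One might suspect that these assumptions simply exclude local minimizers. The next theorem shows that they do not. Its second part is related to the fact that basic solutions are local minimizers of the equality-constrained $l_p$ problem [9].

**Theorem 6** *Suppose that $m\le n-k$, and that $\Phi_T$ is invertible for every $T\subset S^c$ with $|T|=m$.*

*(a) In the setting of Theorem 4, for all but finitely many of the admissible values of $\eta$, problem (22) has at least $((n-k)/m)^{j}$ non-global local minimizers, where*

$$j=\min\Big\{k,\ \Big(\frac{\sigma\eta^{1/p}}{2\|r\|}\Big)^{2p/(2-p)}\Big\}.$$

*(b) Let $y$ have support $S$, and suppose that none of the vectors $\Phi_T^{-1}\Phi y$ has a zero entry. Fix $\gamma>0$. For all sufficiently small $\|\xi\|$ and $\lambda>0$, the network (11a), (23) with $\lambda$ held fixed has at least $\binom{n-k}m$ asymptotically stable equilibria whose outputs vanish on $S$.*

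*Proof* (a) Write $f(x)=\|r-\Phi x\|^2$. For each $T$, let $v$ minimize $f$ among feasible vectors supported in $T$, and let $T'$ be its support. By Theorem 4, $f(v)>f(x_\tau)\ge0$. Since $\Phi_T$ is invertible, the gradient of $f$ on $T$ is nonzero. Hence $g(v)=\eta$.

On $T'$, we have $\nabla f(v)=-\lambda'\nabla g(v)$ for some $\lambda'\ge0$. If $\lambda'=0$, then $v$ is the least squares fit on $T'$. This occurs for only finitely many $\eta$, which we exclude.

Let $x$ be feasible and close to $v$. Write $x=x'+x''$, with $x'$ supported on $T'$ and $x''$ outside it, and put $d=g(x'')$. Choose $t\ge0$ so that $g((1+t)x')=g(x)$. Then $t$ is small and $t\ge d/\eta$. The radial derivative of $f$ at $v$ is $-\lambda'p\eta<0$, while $\|x''\|\le d^{1/p}$. Thus, for positive constants $c_1,c_2$ and small $d$,

$$f(x)\ge f((1+t)x')+c_1d-c_2d^{1/p}\ge f(v).$$

So $v$ is a local minimizer.

If $|T'|\le k$, then (25) gives $\sigma\|v\|\le\|\Phi v\|\le2\|r\|$. Hence $\eta\le|T'|^{1-p/2}(2\|r\|/\sigma)^p$. In every case, $|T'|\ge j$. Such a support is contained in at most a fraction $(m/(n-k))^j$ of the sets $T$, which proves the count.

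(b) For each $T$, the implicit function theorem gives a solution of

$$2\gamma\Phi_T^T(r-\Phi_Tv)=\lambda\nabla g(v)$$

near $\Phi_T^{-1}\Phi y$. Its entries stay away from zero, so their magnitudes exceed $\theta$ for small $\lambda$. Since $\Phi_T$ is invertible, its residual is $O(\lambda)$.

Extend $v$ by zeros and put $u=v+\gamma\Phi^T(r-\Phi v)$. Outside $T$, $u_i=O(\lambda)$, whereas $\ell$ is a positive multiple of $\lambda^{1/(2-p)}$. These neurons are therefore strictly inactive for small $\lambda$, and $u$ is an equilibrium with output $v$. The Jacobian is block triangular, with diagonal blocks $-I$ and $-\gamma\Phi_T^T\Phi_T+O(\lambda)$. Both are stable. □

Gaussian matrices satisfy the invertibility and nonzero entry assumptions almost surely. For signals with entries $\pm2$, as in the experiments of [3], $j$ is proportional to $k$ when $p$ and $\sigma$ are fixed and $\|r\|=O(\sqrt k)$. Part (a) then gives exponentially many local minimizers if $n-k\ge2m$.

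For small noise and small $\tau$, part (b) applies to the optimal multiplier $\lambda^\star=\tau^{2-p}/8$ itself. Knowing the correct multiplier therefore does not make the LCA globally convergent. Letting the multiplier evolve under (11b) and (11c) does.

## 6 Concluding remark

This paper extended the hidden state LPNN to non-convex constraints. Under the $\alpha$-KKT condition and the null space inequality, the output reaches the global minimizer from every initial state. For set constraints and noiseless data, $R<1/\sqrt2$ is the exact condition for success on all sets with a given cone of directions. For the $l_p$ constraint, scalar neurons suffice.

Three limitations remain. Exact optimality for noisy $l_p$ problems is proved only in the noise range and the interval of constraint levels of Theorem 4. For non-separable constraints, evaluating the activation function may itself be hard. Finally, all rates refer to an ideal circuit with gain $\gamma$, and no simulation or hardware result is claimed. The effect of weight and threshold errors deserves further study.
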